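# Subweibull Concentration Made Elementary: A Short Proof with Applications to Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for unbounded losses call for a version of McDiarmid's inequality that tolerates heavy tails. Li, Zhu and Liu (2024) established one for functions with subweibull differences, through a chain of comparison arguments ending in Latała's moment estimates. In this paper, we prove their inequality directly, for every tail index $\alpha>0$ and every real moment $p\ge2$. We follow the classical martingale proof of McDiarmid's inequality, with $(1+x^2)^{p/2}$ in place of the exponential, and use only calculus and basic properties of conditional expectation. The resulting constant is smaller than the published one, except in a narrow parameter range where we show that the published constant needs correction. Furthermore, we derive their sharper generalization bound in a few lines, without its factor $\log n$.

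## 1. Introduction

Algorithmic stability explains generalization through the weak dependence of a learning algorithm on each training point (Bousquet & Elisseeff, 2002). High probability guarantees are usually obtained from the bounded difference inequality (McDiarmid, 1998), so unbounded losses require an extension of that inequality. Kontorovich (2014) gave one for subgaussian differences, and Maurer & Pontil (2021) for subexponential differences. Li, Zhu & Liu (2024), henceforth LZL, covered the whole subweibull family. Their main theorem (LZL, Theorem 2.1) is a moment inequality, on which their tail inequality and generalization bounds are built.

The difficulty is that a subweibull variable of index $\alpha<1$ need not have a moment generating function. LZL therefore reduce the problem to sums of independent variables, a strategy also developed by Li & Liu (2024). Subweibull sums are then compared with sums of symmetric Weibull variables (Kuchibhotla & Chakrabortty, 2022; Zhang & Wei, 2022), whose moments were determined by Gluskin & Kwapień (1995), Hitczenko et al. (1997) and Latała (1997). Tail bounds for heavy-tailed sums can also be obtained by truncation (Bakhshizadeh et al., 2020). Among recent works, Shen & Lv (2026) obtain sharp bounds through moment generating functions, but assume $\alpha\ge1$. Eshima et al. (2026) allow much heavier tails, but their inequality is one-sided and concerns functions that are bounded above.

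We make three contributions. First, we give a short, self-contained proof of the main theorem of LZL, with no reduction to independent sums, no symmetrization and no truncation. Second, we show that the constant this proof produces has the optimal order as $\alpha\to0$. Third, we show that both stability bounds of LZL follow from the Lipschitz property of the loss in the test point alone.

Section 2.1 fixes notation. Section 2.2 states the concentration inequalities and compares them with earlier work, and Section 2.3 treats stability. The proofs are in the Appendix. The whole proof of the main theorem consists of Lemma A.1 and Appendix B.1.

## 2. Main Results

### 2.1. Preliminaries

For a real random variable $Y$ and $\alpha>0$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and
$$\|Y\|_{\psi_\alpha}=\inf\{\sigma>0:\ \mathbb E\exp((|Y|/\sigma)^\alpha)\le2\}.$$
We call $Y$ subweibull when this quantity is finite. By monotone convergence, the infimum is attained whenever it is positive and finite. For a deterministic vector, $\|\cdot\|_q$ is the $\ell_q$ norm. We set $\alpha^*=\alpha/(\alpha-1)$ if $\alpha>1$, and $\alpha^*=\infty$ if $\alpha\le1$.

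Let $X_1,\dots,X_n$ be independent random variables in a measurable space $\mathcal X$, and let $(X_1',\dots,X_n')$ be an independent copy. For a measurable $f:\mathcal X^n\to\mathbb R$, put $g=f(X_1,\dots,X_n)$, and let $g_i$ be the same expression with $X_i'$ in place of $X_i$.

### 2.2. Concentration Inequalities

We begin with the moment inequality, under exactly the hypotheses of LZL.

**Theorem 2.1.** *Let $\alpha>0$. Suppose that, for every $i$,*
$$|g-g_i|\le H_i(X_i,X_i')\qquad\text{and}\qquad b_i:=\|H_i(X_i,X_i')\|_{\psi_\alpha}<\infty .$$
*For real $p\ge2$, put $B_p=\sqrt p\,\|b\|_2+p^{1/\alpha}\|b\|_{\alpha^*}$ and $\kappa_p=\max\{2,p^{2/p}\}$. Then*
$$\|g-\mathbb Eg\|_p\le e^2\Big(\frac{\kappa_p}{e\alpha}\Big)^{1/\alpha}B_p. \tag{1}$$

Since $\kappa_p\le e^{2/e}<2.09$, the constant is bounded uniformly in $p$. For $\alpha\ge1$ it is at most $e^2$. The corresponding probabilistic inequality is as follows.

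**Theorem 2.2.** *Under the same assumptions, let*
$$C_\alpha=e^{7/2}\Big(\frac{3^{2/3}}{e\alpha}\Big)^{1/\alpha}\ \text{ if }0<\alpha\le1,\qquad C_\alpha=e^3\ \text{ if }\alpha>1 .$$
*For every $0<\delta<e^{-2}$, with probability at least $1-\delta$,*
$$|g-\mathbb Eg|\le C_\alpha\Big(\sqrt{\log(1/\delta)}\,\|b\|_2+\log^{1/\alpha}(1/\delta)\,\|b\|_{\alpha^*}\Big).$$

The next result shows that $\kappa_p$ cannot be replaced by any smaller number.

**Proposition 2.3.** *For every $0<\alpha\le1$ and $p\ge2$, there is an example satisfying the assumptions of Theorem 2.1 with*
$$\|g-\mathbb Eg\|_p\ge\frac1{4\sqrt p}\Big(\frac{\kappa_p}{e\alpha}\Big)^{1/\alpha}B_p>0 .$$

*Remark 2.4 (Constants).* LZL state both inequalities with the constant $c'_\alpha=8e+2(\log2)^{1/\alpha}$ for $\alpha>1$, and with
$$c_\alpha=2\sqrt2\Big((\log2)^{1/\alpha}+e^3\Gamma^{1/2}(\tfrac2\alpha+1)+e^3\,3^{\frac{2-\alpha}{3\alpha}}\sup_{r\ge2}r^{-1/\alpha}\Gamma^{1/r}(\tfrac r\alpha+1)\Big)$$
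for $\alpha\le1$. For $\alpha>1$ we have $C_\alpha=e^3<8e<c'_\alpha$. For $\alpha\le1$, keep only the last term of $c_\alpha$ and use $\Gamma(s+1)\ge\int_s^\infty s^se^{-u}du=(s/e)^s$. Since $2\sqrt2\cdot3^{-1/3}>\sqrt e$, this gives $C_\alpha<c_\alpha$. Thus Theorem 2.2 implies their Theorem 2.2 as printed.

The constant in (1) is at most $C_\alpha$, and hence smaller than theirs, in both of the following cases:

1. $\alpha$ is arbitrary and $p^{1/p}\le3^{1/3}$. This includes every integer $p\ge2$ and every real $p\ge 2$ outside $(2.47,3)$.
2. $p\ge2$ is arbitrary and $\alpha\ge1/400$, because $(e^{2/e}/3^{2/3})^{400}<e^{3/2}$.

Some exception is unavoidable. If $p^{1/p}>3^{1/3}$, for instance if $p=e$, then the moment inequality with the printed $c_\alpha$ is false for all sufficiently small $\alpha$ (Appendix B.3). The proof in LZL uses $p^{1/p}\le3^{1/3}$, which is asserted there for integer $p$. So (1) covers every case that their argument covers, and supplies a valid constant for the remaining real $p$.

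*Remark 2.5 (Comparison of proofs).* The proof in LZL starts with a convex comparison between $g-\mathbb Eg$ and a randomly signed sum. It continues with symmetrization, the Khinchin–Kahane inequality and a comparison with Weibull variables. It then invokes Latała's theorem and his separate estimates for log-convex and log-concave tails, and finally interpolates between vector norms.

Our proof has two steps and imports none of these results. With $\rho(x)=(1+x)^p-1-px$, a Taylor expansion along the Doob martingale gives
$$\mathbb E|g-\mathbb Eg|^p\le t^p\prod_i\big(1+\mathbb E\rho(H_i/t)\big)\qquad(t>0).$$
We then bound $\rho(H_i/t)$ *pointwise* by a multiple of $\exp((H_i/b_i)^\alpha)$, whose mean is at most $2$ by definition.

*Remark 2.6 (Origin of the ideas).* The martingale scheme is the classical one (McDiarmid, 1998), which Kontorovich (2014) also used for unbounded differences. Bounding a $p$-th moment by a product of one-variable factors at a well-chosen scale is the idea of Latała (1997), and the display above is a martingale version of the upper half of his theorem. Taylor expansion of powers is standard for Rosenthal-type inequalities (see Pinelis, 2012). The function $(1+x^2)^{p/2}$ is a familiar Lyapunov function for stochastic differential equations, and the submultiplicativity we use is a form of Peetre's inequality. What we add is their combination with the pointwise estimate, which makes the theory of Weibull sums unnecessary.

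### 2.3. Algorithmic Stability with Unbounded Losses

Let $(\mathcal Z,d,\mu)$ be a metric probability space with subweibull diameter $\Delta_\alpha=\|d(Z,Z')\|_{\psi_\alpha}<\infty$, where $Z,Z'\sim\mu$ are independent. An algorithm maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $\mathcal A_S$, with population and empirical risks
$$R=\int\ell(\mathcal A_S,z)\,d\mu(z),\qquad R_n=\frac1n\sum_{i=1}^n\ell(\mathcal A_S,Z_i).$$
Following Kontorovich (2014), the algorithm is *$\gamma$-totally Lipschitz stable* if $(S,z)\mapsto\ell(\mathcal A_S,z)$ is $\gamma$-Lipschitz for the $\ell_1$ product metric on $\mathcal Z^{n+1}$. We need this only in the last coordinate.

**Theorem 2.7.** *Suppose that $z\mapsto\ell(\mathcal A_S,z)$ is $\gamma$-Lipschitz for every $S$. For every $0<\delta<e^{-2}$, with probability at least $1-\delta$,*
$$|R-R_n|\le4\gamma\Delta_\alpha\Big(\frac{\log(1/\delta)}{e\alpha}\Big)^{1/\alpha}. \tag{2}$$

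*Remark 2.8.* This implies the sharper generalization bound of LZL (their Theorem 2.17), because a single one of its nonnegative terms already dominates the right side of (2). With $r=\log(1/\delta)$, one can take the term

- $12\sqrt2\,c_\alpha\gamma\Delta_\alpha r^{1/\alpha+1/2}$ if $\alpha\le1$;
- $12\sqrt2\,c'_\alpha\gamma\Delta_\alpha\lceil\log_2n\rceil r$ if $\alpha>1$ and $n\ge2$;
- $2c'_\alpha\gamma\Delta_\alpha r^{1/\alpha}$ if $\alpha>1$ and $n=1$.

Their Theorem 2.12 also follows, since its bound is at least $3C_\alpha\gamma\Delta_\alpha r^{1/\alpha}$. The sample-splitting argument of their Lemma 2.15, adapted from Bousquet et al. (2020), is therefore not needed for these results.

The observation behind (2) is the easy direction of Kantorovich–Rubinstein duality, a common tool in generalization theory (e.g., Chuang et al., 2021). It exploits the strength of total Lipschitz stability and does not apply to uniform stability.

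## 3. Conclusions

We proved the subweibull moment inequality of LZL by changing the test function in the classical proof of McDiarmid's inequality. One argument handles light and heavy tails and gives the correct growth of the constant as $\alpha\to0$. We also showed that their stability bounds depend only on regularity in the test point. This suggests studying stability notions that assign separate Lipschitz constants to the training points and the test point.

## A. Auxiliary Lemma

Fix $p\ge2$, and define
$$\Phi(x)=(1+x^2)^{p/2}\quad(x\in\mathbb R),\qquad\rho(x)=(1+x)^p-1-px\quad(x\ge0).$$
The function $\rho$ is increasing and convex, with $\rho(0)=\rho'(0)=0$.

**Lemma A.1.**

*(a) For $x,y\in\mathbb R$, $\ \Phi(x+y)\le\Phi(x)+\Phi'(x)y+\Phi(x)\rho(|y|)$.*

*(b) For each $x\ge0$, there is a real $k\in[2,p]$ with $\rho(x)\le(epx/k)^k$.*

*(c) For $u\ge0$ and $k,\alpha>0$, $\ u^k\le(k/(e\alpha))^{k/\alpha}e^{u^\alpha}$.*

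*Proof.* (a) We have
$$\Phi''(x)=p(1+x^2)^{p/2-2}\big(1+(p-1)x^2\big)\le p(p-1)(1+x^2)^{p/2-1}.$$
Since $1+(x+y)^2\le(1+x^2)(1+|y|)^2$, it follows that $\Phi''(x+y)\le\Phi(x)\rho''(|y|)$. Integrate twice in $y$, starting from $0$.

(b) If $px\le2$, take $k=2$: the exponential series gives $\rho(x)\le e^{px}-1-px\le(px/2)^2e^2$. If $2\le px\le p$, take $k=px$: then $\rho(x)\le e^{px}=(epx/k)^k$. If $x\ge1$, take $k=p$: then $\rho(x)\le(2x)^p\le(ex)^p$.

(c) Put $s=e\alpha u^\alpha/k$ in the inequality $s\le e^{s/e}$, and raise both sides to the power $k/\alpha$. □

## B. Proofs of Section 2.2

### B.1. Proof of Theorem 2.1

Write $H_i=H_i(X_i,X_i')$, which lies in $L_p$ by Lemma A.1(c). Replacing one coordinate at a time expresses $g-f(X_1',\dots,X_n')$ as a sum of $n$ variables distributed as the $g-g_i$. This difference is therefore in $L_p$, and so is $g$, by Fubini's theorem.

**Step 1: a product bound.** Fix $t>0$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $M_i=\mathbb E[g-\mathbb Eg\mid\mathcal F_i]/t$, so that $M_0=0$. By independence,
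$$D_i:=M_i-M_{i-1}=\mathbb E[g-g_i\mid\mathcal F_i]/t .$$
Jensen's inequality gives $\rho(|D_i|)\le\mathbb E[\rho(H_i/t)\mid\mathcal F_i]$. As $H_i$ is independent of $\mathcal F_{i-1}$, we get $\mathbb E[\rho(|D_i|)\mid\mathcal F_{i-1}]\le\mathbb E\rho(H_i/t)$.

Apply Lemma A.1(a) with $x=M_{i-1}$ and $y=D_i$. The linear term is integrable by Hölder's inequality and has mean zero, so
$$\mathbb E\Phi(M_i)\le\big(1+\mathbb E\rho(H_i/t)\big)\,\mathbb E\Phi(M_{i-1}).$$
Since $\Phi(0)=1$ and $|x|^p\le\Phi(x)$, iteration yields
$$\mathbb E|g-\mathbb Eg|^p\le t^p\prod_{i=1}^n\big(1+\mathbb E\rho(H_i/t)\big). \tag{3}$$

**Step 2: a pointwise bound on each factor.** If $b_i=0$, the $i$-th factor equals $1$. If all $b_i$ vanish, let $t\to0$. Otherwise, put
$$\kappa=\kappa_p,\qquad K=\Big(\frac{\kappa}{e\alpha}\Big)^{1/\alpha},\qquad t=eKB_p,\qquad\lambda_i=\frac{p\,b_i}{B_p}.$$
The claim (1) reads $\|g-\mathbb Eg\|_p\le et$, so it suffices to bound the product in (3) by $e^p$. The definition of $B_p$ gives
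$$\|\lambda\|_2^2\le p,\qquad\|\lambda\|_{\alpha^*}\le p^{1-1/\alpha}. \tag{4}$$

Fix $i$ with $b_i>0$ and let $U=H_i/b_i$, so that $\mathbb Ee^{U^\alpha}\le2$. By Lemma A.1(b) and (c), at each sample point there is a $k\in[2,p]$ with
$$\rho(H_i/t)\le\Big(\frac{\lambda_iU}{Kk}\Big)^k\le T_k\,e^{U^\alpha},\qquad\text{where }\ T_k=\Big(\frac{\lambda_i}k\Big)^k\Big(\frac k\kappa\Big)^{k/\alpha}.$$
We now bound $T_k$ uniformly over $k\in[2,p]$.

*Case $0<\alpha\le1$.* We have $(k/\kappa)^k\le p^{k-2}$ on $[2,p]$. Indeed, $k\log(k/\kappa)-(k-2)\log p$ is convex in $k$, and it is nonpositive at both endpoints because $\kappa\ge2$ and $\kappa^p\ge p^2$. Let $\theta=1/\alpha-1\ge0$. By (4), $\lambda_ip^\theta\le1$, so
$$T_k=\Big(\frac{\lambda_i}\kappa\Big)^k\Big(\frac k\kappa\Big)^{k\theta}\le\frac{\lambda_i^2}{\kappa^k}\,(\lambda_ip^\theta)^{k-2}\le\frac{\lambda_i^2}4 .$$
Hence $1+\mathbb E\rho(H_i/t)\le1+\lambda_i^2/2$. By (4), the product is at most $e^{p/2}$.

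*Case $\alpha>1$.* Let $q=\alpha^*$. We use $s\le e^{s/e}$ with $s=\lambda_i^q/k$, together with $k^{-2/q}\kappa^{-k/\alpha}\le4^{-1/q}4^{-1/\alpha}=1/4$. This gives
$$T_k=\lambda_i^2\Big(\frac{\lambda_i^q}k\Big)^{(k-2)/q}k^{-2/q}\kappa^{-k/\alpha}\le\frac{\lambda_i^2}4\,e^{\lambda_i^q/e}.$$
Hence $1+\mathbb E\rho(H_i/t)\le(1+\lambda_i^2/2)\,e^{\lambda_i^q/e}$. By (4), $\sum_i\lambda_i^2\le p$ and $\sum_i\lambda_i^q\le p$, so the product is at most $e^{p/2+p/e}\le e^p$. □

### B.2. Proof of Theorem 2.2

Let $r=\log(1/\delta)>2$ and $2\le p\le r$. By Markov's inequality, (1) and $B_p\le B_r$, with probability at least $1-\delta$,
$$|g-\mathbb Eg|\le e^{r/p}\|g-\mathbb Eg\|_p\le e^{2+r/p}\Big(\frac{\kappa_p}{e\alpha}\Big)^{1/\alpha}B_r .$$
If $\alpha>1$, take $p=r$ and use $\kappa_r<e$. If $\alpha\le1$ and $r\ge3$, take $p=r$ and use $\kappa_r\le3^{2/3}$. If $\alpha\le1$ and $r<3$, take $p=2$ and use $\kappa_2=2<3^{2/3}$. In each case the coefficient of $B_r$ is at most $C_\alpha$. □

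### B.3. Proof of Proposition 2.3

Choose $r\in\{2,p\}$ with $rp^{2/r-1}=\kappa_p$, and put $s=r/\alpha$ and $n=\lceil p^{2/\alpha}\rceil$. Let the $X_i$ be independent and symmetric, with $|X_i|=s^{1/\alpha}$ with probability $e^{-s}/3$ and $X_i=0$ otherwise. Take $g=\sum_iX_i$ and $H_i=|X_i-X_i'|$.

Since $H_i^\alpha\le|X_i|^\alpha+|X_i'|^\alpha$, we have $\mathbb Ee^{H_i^\alpha}\le(4/3)^2<2$. Thus $0<b_i\le1$ and $B_p\le(1+\sqrt{2p})\,p^{1/\alpha}$.

Conditioning on the $|X_i|$ and applying Jensen's inequality,
$$\mathbb E|g|^r\ge\mathbb E\Big(\sum_iX_i^2\Big)^{r/2}\ge\sum_i\mathbb E|X_i|^r=\frac n3\Big(\frac se\Big)^s .$$
As $\mathbb Eg=0$ and $\|g\|_p\ge\|g\|_r$, we conclude that
$$\frac{\|g-\mathbb Eg\|_p}{B_p}\ge\frac{3^{-1/r}}{1+\sqrt{2p}}\Big(\frac{rp^{2/r-1}}{e\alpha}\Big)^{1/\alpha}\ge\frac1{4\sqrt p}\Big(\frac{\kappa_p}{e\alpha}\Big)^{1/\alpha}.\qquad\square$$

It remains to justify the claim about $c_\alpha$ at the end of Remark 2.4. Stirling's bound $\Gamma(s+1)\le3\sqrt s\,(s/e)^s$, valid for $s\ge1$, gives $\Gamma^{1/r}(r/\alpha+1)\le3\alpha^{-1/4}(r/(e\alpha))^{1/\alpha}$ for all $r\ge2$ and $\alpha\le1$. Consequently,
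$$c_\alpha=O\bigg(\alpha^{-1/4}\Big(\frac{3^{2/3}}{e\alpha}\Big)^{1/\alpha}\bigg)\qquad\text{as }\alpha\to0 .$$
For fixed $p$ with $\kappa_p>3^{2/3}$, the lower bound of Proposition 2.3 therefore exceeds $c_\alpha B_p$ for all sufficiently small $\alpha$.

## C. Proofs of Section 2.3

*Proof of Theorem 2.7.* For every sample $S$,
$$|R-R_n|\le\frac1n\sum_{i=1}^n\int|\ell(\mathcal A_S,z)-\ell(\mathcal A_S,Z_i)|\,d\mu(z)\le\frac\gamma n\sum_{i=1}^n\int d(z,Z_i)\,d\mu(z).$$
Let $p=\log(1/\delta)>2$. The inequalities of Minkowski and Jensen, followed by Lemma A.1(c), give
$$\|R-R_n\|_p\le\gamma\|d(Z,Z')\|_p\le2^{1/p}\Big(\frac p{e\alpha}\Big)^{1/\alpha}\gamma\Delta_\alpha .$$
By Markov's inequality, $|R-R_n|\le e\|R-R_n\|_p$ with probability at least $1-\delta$. Since $e\sqrt2<4$, this proves (2). □
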